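\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Monotone Aggregation with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fat-shattering dimension, at scale $\gamma$, of a panel of $k$ affine functions of norm at most $R$ whose outputs are merged by an aggregation rule. \citet{AK24} proved a dimension-free upper bound of $\mathcal{O}(k\log k\cdot R^2/\gamma^2)$ and conjectured that it is tight. We prove a matching lower bound for the maximum, the minimum, every order statistic, and max-min, whenever $R\geq 64\gamma$. We then determine the dimension for \emph{every} monotone aggregation function $f$: once $R/\gamma\geq\max\{64,3\sqrt{k}\}$, it is $\Theta(\kappa(f)R^2/\gamma^2)$, where $\kappa(f)$ measures how well the panel splits into large sets of simultaneously pivotal members. For general rules, we use the reduction of \citet{Bechavod24} from a monotone panel of fairness auditors to a single, instance-specific auditor. Our lower bounds rest on a point-line configuration over a polynomial ring that embeds in Euclidean space with a constant margin. As consequences, intersections of $k$ halfspaces with margin $\gamma\leq 1/64$ have VC dimension $\Theta(k\log k/\gamma^2)$, and the uniform deviation of the $k$-means cost on $n$ samples can be $\Omega(\sqrt{k\log k/n})$.
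\end{abstract}

\tableofcontents

\section{Introduction}

Many predictors are assembled from a panel of simpler ones. A polytope accepts a point when the smallest of several affine scores is positive, a clustering charges a point its distance to the nearest center, and an ensemble may report the median of its members. The amount of data needed to fit a real-valued class of this kind is governed by its \emph{fat-shattering dimension} \citep{ABCH97}. A basic question is how this dimension grows with the size $k$ of the panel.

For halfspaces without a margin the answer is known. \citet{BEHW89} showed that intersections of $k$ halfspaces in $\R^N$ have VC dimension $\mathcal{O}(Nk\log k)$, and thirty years later \citet{CMK19} showed that the logarithm is necessary for $N\geq4$. In high dimension, however, one relies on a \emph{margin} in place of a bound on $N$. For affine functions of norm at most $R$ on the unit ball, and any rule that is $1$-Lipschitz in the supremum norm, \citet[Theorem 3]{AK24} bound the dimension at scale $\gamma<R$ by
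\begin{equation}\label{eq:AK}
\mathcal{O}\left(k\log k\cdot R^2/\gamma^2\right).
\end{equation}
They conjecture that this is tight up to constants. Giving each member its own orthogonal points yields $\Omega(kR^2/\gamma^2)$, and we are not aware of a better lower bound. The known sources of the logarithm appear to be in tension with a margin, as we discuss in Section \ref{sec:obstacle}.

We prove the conjecture with a point-line configuration. For general monotone rules, we also use an idea from algorithmic fairness. \citet{Bechavod24} considers auditors who each object when a common quantity crosses a private threshold. He shows that any \emph{monotone} aggregation of their objections acts, on each instance, as one particular auditor, the pivot. His goal is online learning, for which the identity of the pivot is immaterial. We ask how much information that identity carries, and show that this is what the logarithm in (\ref{eq:AK}) pays for. This tells us for which monotone rules the logarithm is present.

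\subsection{Overview of Results}

We first carry the pivot characterization over to real-valued scores. We define the \emph{pivotal sets} of a monotone function $f$, and a parameter $\kappa(f)$ between $k$ and $k\log(2k)$ that records how they pack into the panel (Section \ref{sec:rules}).

We then treat the maximum. We construct $\Omega(k\log k)$ unit vectors that are shattered by maxima of $k$ linear functions with a margin \emph{independent of $k$}. This gives a lower bound matching (\ref{eq:AK}) for all $R\geq64\gamma$, and a lower bound on uniform deviations for $k$-means (Section \ref{sec:max}).

Next, we consider arbitrary monotone rules. Charging each mistake of the panel to one member of a pivotal set gives an upper bound of $20\kappa(f)R^2/\gamma^2$. Planting our construction on disjoint pivotal sets gives a matching lower bound. The latter holds for $R\geq64\gamma$ for order statistics and max-min, and for $R/\gamma\geq\max\{64,3\sqrt k\}$ for every monotone rule (Section \ref{sec:general}).

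We close with limitations and open questions (Section \ref{sec:conclusion}).

\subsection{Related Work}

Two lines of work are closest to ours. The first concerns $k$-fold unions of binary classes. \citet{EA07} and \citet{Eisenstat09} gave classes of constant VC dimension whose $k$-fold unions have dimension $\Omega(k\log k)$, and \citet{CMK19} did so with halfspaces. We owe to these works the idea of covering a typical subset of the domain by small sets drawn from a very large family. They place no requirement on the margin.

The second concerns real-valued aggregation. \citet{FMN16} bounded the dimension of max-min aggregations of linear functions with a squared logarithm, and \citet{GKKN18} studied polytopes with a margin. \citet{AK24} proved (\ref{eq:AK}). They also gave a lower bound of $\Omega(Nk\log k)$, but for affine functions on $\R^N$ of \emph{unbounded} norm.

Our upper bound uses the perceptron argument \citep{Novikoff62} inside the weighted majority algorithm \citep{LW94}, with mistaken experts branching as in \citet{AL99}. What is new there is the choice of branches and of their weights. Appendix \ref{app:related} discusses further work.

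\section{Fat-Shattering and Monotone Aggregation Rules}\label{sec:rules}

Logarithms are in base $2$. Let $\cX$ be the unit ball of $\ell_2$.\footnote{Our lower bounds use finitely many coordinates, so they hold in $\R^N$ for large enough $N$. Our upper bound holds for every $N$.} For $R,\gamma>0$, we write
\[
\cH_R:=\{x\mapsto\ip{w}{x}+b:\ \|w\|\leq R,\ |b|\leq R\},\qquad D:=R^2/\gamma^2.
\]
For a rule $G:\R^k\to\R$, we let $G(\cH_R)$ be the class of functions $x\mapsto G(h_1(x),\dots,h_k(x))$ on $\cX$, with $h_1,\dots,h_k\in\cH_R$.

\begin{definition}[Fat-shattering]
A class $\mathcal{G}$ $\gamma$-shatters $x_1,\dots,x_m$ if there are thresholds $r_1,\dots,r_m$ such that for every $y\in\{-1,1\}^m$, some $g\in\mathcal{G}$ satisfies $y_t(g(x_t)-r_t)\geq\gamma$ for all $t\in[m]$. The largest such $m$ is denoted $\fat_\gamma(\mathcal{G})$.
\end{definition}

\subsection{Monotone Rules and Their Pivots}

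We call $z\in\{0,1\}^k$ a \emph{profile}. A function $f:\{0,1\}^k\to\{0,1\}$ is \emph{monotone} if $z\leq z'$ coordinatewise implies $f(z)\leq f(z')$. We always assume that $f$ depends on all $k\geq1$ coordinates, since the others can be discarded.

\begin{definition}[Monotone rule]
Let $f$ be monotone and let $a\in\R^k$. Sort the members so that $a_{i_1}\geq\dots\geq a_{i_k}$, and let $p$ be the least index for which $f$ equals $1$ on the indicator of $\{i_1,\dots,i_p\}$. We call $i_p$ the \emph{pivot}, and set $G_f(a):=a_{i_p}$.
\end{definition}

OR gives the maximum, AND gives the minimum, and $\one[\sum_iz_i\geq p]$ gives the $p$-th largest value. An OR of disjoint ANDs of equal size gives the max-min rule. The next lemma restates the characterization of \citet[Lemma 2.9]{Bechavod24} for scores.

\begin{lemma}\label{lem:pivot}
For all $a\in\R^k$ and $\theta\in\R$,
\[
\one[G_f(a)\geq\theta]=f\big(\one[a_1\geq\theta],\dots,\one[a_k\geq\theta]\big),
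\]
and the same holds with strict inequalities. In particular, $G_f$ does not depend on tie-breaking, and is $1$-Lipschitz in the supremum norm.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pivot}]
In either version, the members who pass the threshold form a prefix of the sorted order. By monotonicity, $f$ equals $1$ on this prefix exactly when it includes $i_p$. If $\|a-a'\|_\infty\leq\delta$, then every $i$ with $a_i\geq G_f(a)$ has $a'_i\geq G_f(a)-\delta$. Hence $G_f(a')\geq G_f(a)-\delta$, and we may exchange $a$ and $a'$.
\end{proof}

\subsection{Characterizing Pivotal Sets}

We will be interested in members who could all serve as the pivot in the same situation.

\begin{definition}[Pivotal set]
A nonempty set $S\subseteq[k]$ is \emph{pivotal at} $z$ if, for every $i\in S$, flipping $z_i$ alone changes $f(z)$. It is \emph{pivotal} if it is pivotal at some profile.
\end{definition}

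Singletons are pivotal, and so are nonempty subsets of pivotal sets. The first part of the following lemma will drive our lower bound, and the second our upper bound.

\begin{lemma}\label{lem:sets}
Let $f$ be monotone and let $z$ be a profile.
\begin{enumerate}
\item Suppose $S$ is pivotal at $z$, and $z'$ agrees with $z$ outside $S$. Then $f(z')\neq f(z)$ if and only if $z'\neq z$.
\item There is a pivotal set $C(z)$ such that, for every $z'$ with $f(z')\neq f(z)$, some $i\in C(z)$ has $z_i=f(z)$ and $z'_i=f(z')$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
Assume $f(z)=1$. The other case follows by exchanging zeros and ones.

For the first part, monotonicity forces $z_i=1$ on $S$. If $z'\neq z$, then $z'$ lies below the profile obtained from $z$ by flipping one member of $S$, so $f(z')=0$. The converse is immediate.

For the second part, take a minimal $z^-\leq z$ with $f(z^-)=1$, and let $C(z)$ be its support. This set is nonempty, and is pivotal at $z^-$ by minimality. If $f(z')=0$, then $z'\not\geq z^-$, which gives the required $i$.
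\end{proof}

\subsection{On the Complexity of a Rule}

\begin{definition}[Pivot complexity]
For monotone $f$, we set
\[
\kappa(f):=\max\ \sum_{j=1}^J|S_j|\log(2|S_j|),
\]
where the maximum ranges over families $S_1,\dots,S_J$ of pairwise disjoint pivotal sets.
\end{definition}

\begin{remark}\label{rem:address}
Always $k\leq\kappa(f)\leq k\log(2k)$, and OR attains the upper end. For the lower end, take the monotone address function \citep{Wegener85}. It has $2p$ address members, and one data member for each address of weight $p$. It outputs $1$ on heavier addresses, $0$ on lighter ones, and the addressed data bit otherwise. A pivotal set contains at most one data member, so disjoint pivotal sets of size at least two cover at most $4p$ members. Hence $\kappa(f)\leq k+4p\log(4p+2)=\mathcal{O}(k)$.
\end{remark}

\begin{remark}
Suppose $f$ is invariant under a transitive group of permutations, and a largest pivotal set has size $s$. While at least $k/2$ members are unused, a random image of that set contains at least $s/2$ unused members on average. Selecting such subsets greedily gives $\kappa(f)\geq\frac k2\log s$. Since also $k\leq\kappa(f)\leq k\log(2s)$, we have $\kappa(f)=\Theta(k\log(2s))$.
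\end{remark}\section{Maxima of Bounded Affine Functions}\label{sec:max}

\subsection{On Obtaining the Logarithm with a Constant Margin}\label{sec:obstacle}

For a maximum of $k$ functions to shatter $k\log k$ points, a typical member must be the pivot on $L\approx\log k$ positive points while rejecting every negative point. A fixed set of $L$ points is entirely positive under a random labeling with probability $2^{-L}$. We therefore want exponentially many candidate sets through each point, while keeping the domain of size $2^{\mathcal{O}(L)}$.

Such set systems are easy to find, but the obvious embeddings lose the margin. If the points are mapped to orthonormal vectors, lifting $L$ of them takes squared norm of order $L\gamma^2$, which cancels the gain. A construction in fixed dimension does not help either. Shattered points are at distance at least $2\gamma/R$ from each other (Remark \ref{rem:threshold}), so $R/\gamma$ would have to be polynomial in $k$.

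\subsection{Points and Lines over a Polynomial Ring}

Our candidate sets will be lines $c=g_0+g_1\lambda$ whose coordinates are polynomials. Incidence can then be tested by evaluating at a random field element. We only use abscissas $\lambda$ whose values all lie in $\{0,1\}$. Each evaluation then collapses a whole line to just \emph{two} points, and this is what keeps the norm constant.

Fix an integer $\ell\geq5$, and let $q:=2^\ell$ and $L:=\ell q/32$. For $\alpha,\beta\in\F_q$, the trace
\[
\mathrm{Tr}(\alpha t+\beta t^3)=\sum_{i=0}^{\ell-1}\left(\alpha^{2^i}t^{2^i}+\beta^{2^i}t^{3\cdot2^i}\right)
\]
lies in $\{0,1\}$ for all $t\in\F_q$. Replacing $t^{3q/2}$ by $t^{q/2+1}$ preserves these values and leaves a polynomial of degree at most $3q/4$. Its coefficients of $t$ and $t^3$ are $\alpha$ and $\beta$, so we obtain $q^2\geq L$ distinct polynomials. Let $B$ consist of any $L$ of them.

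\begin{definition}[Points and lines]\label{def:lines}
A \emph{point} is a pair $(\lambda,c)$ with $\lambda\in B$, $c\in\F_q[t]$ and $\deg c<7q/8$. For $g_0,g_1\in\F_q[t]$ with $\deg g_0<7q/8$ and $\deg g_1<q/8$, the \emph{line} $(g_0,g_1)$ is the set of points $\{(\lambda,g_0+g_1\lambda):\lambda\in B\}$.
\end{definition}

There are $M:=Lq^{7q/8}=L2^{28L}$ points, and each line contains $L$ of them.

\begin{definition}[Embedding]\label{def:embedding}
Using orthonormal vectors $e_{(t,\sigma,v)}$ indexed by $\F_q\times\{0,1\}\times\F_q$, we set
\[
x_{\lambda,c}:=\frac1{\sqrt q}\sum_{t\in\F_q}e_{(t,\lambda(t),c(t))},\qquad
u_{g_0,g_1}:=\frac1{\sqrt q}\sum_{t\in\F_q}\left(e_{(t,0,g_0(t))}+e_{(t,1,g_0(t)+g_1(t))}\right).
\]
\end{definition}

\subsection{Shattering Analysis}

We can now state our main result for the maximum.

\begin{theorem}\label{thm:max}
For all $k\geq1$ and $R\geq64\gamma$, the $k$-fold maximum satisfies
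\[
\fat_\gamma\big(\max(\cH_R)\big)\geq10^{-8}\cdot k\log(2k)\cdot\frac{R^2}{\gamma^2}.
\]
\end{theorem}

\begin{remark}\label{rem:threshold}
Theorem \ref{thm:max} matches (\ref{eq:AK}) in $k$, $R$ and $\gamma$ simultaneously. Some constant lower bound on $R/\gamma$ is needed. Indeed, if $x,x'$ belong to a shattered set, the two labelings that separate them give $w,w'$ with $\ip{w-w'}{x-x'}\geq4\gamma$. Hence $\|x-x'\|\geq2\gamma/R$. The average squared distance among $m$ points of $\cX$ is at most $2m/(m-1)$. So for $D<2$, the dimension is at most $2/(2-D)$, whatever the value of $k$.
\end{remark}

The proof rests on two properties of the construction, one geometric and one combinatorial. We verify them in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:gap}
We have $\|x_{\lambda,c}\|^2=1$ and $\|u_{g_0,g_1}\|^2=2$. The inner product $\ip{u_{g_0,g_1}}{x_{\lambda,c}}$ equals $1$ if the point lies on the line, and belongs to $[0,7/8]$ otherwise.
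\end{lemma}

\begin{lemma}\label{lem:unions}
Let $K:=9\cdot2^{28L}$. The unions of $K$ lines shatter a set of at least $KL/180$ points.
\end{lemma}

Together, they give a building block for panels of any size.

\begin{lemma}\label{lem:block}
For every $s\geq1$, there is a finite set $X_s$ of at least $\max\{s,\ s\log(2s)/25000\}$ unit vectors with the following property. For every $Y\subseteq X_s$, there are vectors $u_1,\dots,u_s$ with $\|u_i\|^2\leq2$ such that, for all $x\in X_s$:
\begin{enumerate}
\item $\ip{u_i}{x}\in[0,7/8]\cup\{1\}$ for every $i$;
\item $x\in Y$ if and only if $\ip{u_i}{x}=1$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Any $s$ orthonormal vectors have the property: let $u_i$ be the $i$-th vector or zero. This suffices when $\log(2s)\leq25000$.

Otherwise, take the largest $\ell\geq5$ for which $K\leq s$. One exists, since $K=9\cdot2^{140}$ for $\ell=5$. Increasing $\ell$ by one multiplies $L$ by at most $2.4$, so maximality gives $\log(2s)\leq\log18+67.2L\leq69L$.

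Embed the set from Lemma \ref{lem:unions} using Definition \ref{def:embedding}, and let $X_s$ consist of $\lfloor s/K\rfloor$ copies in mutually orthogonal subspaces. Given $Y$, cut out its part in each copy with $K$ lines. Take the corresponding line vectors, and let any remaining $u_i$ be zero. Both properties follow from Lemma \ref{lem:gap}. Finally,
\[
|X_s|\geq\frac s{2K}\cdot\frac{KL}{180}\geq\frac{s\log(2s)}{360\cdot69}\geq\frac{s\log(2s)}{25000}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $d:=\lfloor D/512\rfloor\geq D/1024$. Take $d$ copies of $X_k$, each placed with its vectors $u_i$ in a separate orthogonal subspace. Given a labeling, let $u_{1,a},\dots,u_{k,a}$ be the vectors that Lemma \ref{lem:block} provides for the positive points of copy $a$. Define
\[
h_i(x):=16\gamma\Big\langle\sum_{a=1}^du_{i,a},\ x\Big\rangle-15\gamma.
\]
The linear part has squared norm at most $512d\gamma^2\leq R^2$, so $h_i\in\cH_R$. On a positive point, some $h_i$ equals $\gamma$. On a negative point, every $h_i$ is at most $14\gamma-15\gamma=-\gamma$. Thus all $d|X_k|\geq10^{-8}Dk\log(2k)$ points are $\gamma$-shattered, with thresholds zero.
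\end{proof}

\begin{remark}
Take $R=1$ and negate the functions. Each shattered point then either satisfies all $k$ affine inequalities with slack $\gamma$, or violates one of them by $\gamma$. Together with (\ref{eq:AK}), this shows that intersections of $k$ halfspaces with margin $\gamma\leq1/64$ have VC dimension $\Theta(k\log(2k)/\gamma^2)$, as a partial concept class \citep{AHHM21}.
\end{remark}

Since the margin in Lemma \ref{lem:block} is constant, the logarithm also appears in problems that have no margin parameter.

\begin{corollary}\label{cor:kmeans}
There is an absolute constant $c_0>0$ such that, for all $k\geq2$ and $n\geq k\log(2k)$, some distribution $P$ on unit vectors satisfies
\[
\E\sup_{w_1,\dots,w_k\in\cX}\left|\int\min_{i\in[k]}\|x-w_i\|^2\,\mathrm{d}(P_n-P)(x)\right|\geq c_0\sqrt{\frac{k\log(2k)}n},
\]
where $P_n$ is the empirical distribution of $n$ independent draws from $P$.
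\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:kmeans}]
Let $P$ be uniform on $m:=\max\{2,\lceil k\log(2k)/25000\rceil\}\leq n$ points of $X_k$. Given $Y$, pad each $u_i$ from Lemma \ref{lem:block} in a new coordinate so that $\|u_i\|^2=2$, and set $w_i:=u_i/\sqrt2$. The cost of a point $x$ is $2-\sqrt2\max_i\ip{u_i}x$.

Apply this to $Y=\{x:P_n(x)>P(x)\}$ and to its complement. The two resulting integrals differ by at least $\frac{\sqrt2}8\|P_n-P\|_1$, so the supremum is at least half of this amount. A binomial variable $Z$ with parameters $n\geq2$ and $p\in[1/n,1-1/n]$ satisfies $\E|Z-np|\geq\sqrt{np(1-p)/2}$ \citep{BK13}. Taking $p=1/m$ gives $\E\|P_n-P\|_1\geq\frac12\sqrt{m/n}$.
\end{proof}

\section{General Monotone Rules}\label{sec:general}

\subsection{Reduction to Perceptron + Weighted Majority}

For the upper bound, we label a shattered sequence one point at a time, always contradicting a weighted population of guesses for the panel. When a guess is wrong, Lemma \ref{lem:sets} places a member who is wrong within one known pivotal set. We do not know which member it is, so we branch on all of them.

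Write $\tilde x:=(x,1)$. Then $\|\tilde x\|^2\leq2$, and each $h\in\cH_R$ has the form $h(x)=\ip\theta{\tilde x}$ with $\|\theta\|^2\leq2R^2$. A \emph{guess} is a tuple $(\hat\theta_1,\dots,\hat\theta_k)$. We call positive numbers $\rho_1,\dots,\rho_k$ \emph{admissible} if $\sum_{i\in C}\rho_i\leq1/2$ for every pivotal set $C$. The procedure is given in Algorithm \ref{alg:upper}.

\begin{algorithm}[ht]
\caption{Reduction to Perceptron + Weighted Majority}\label{alg:upper}
\begin{algorithmic}
\STATE {\bfseries Input:} Points $x_1,\dots,x_m$, thresholds $r_1,\dots,r_m$, admissible $\rho_1,\dots,\rho_k$
\STATE Start with the single guess $(0,\dots,0)$, of weight $1$;
\FOR{$t=1,\dots,m$}
\STATE Each guess forms the profile $z_i=\one[\ip{\hat\theta_i}{\tilde x_t}>r_t]$, and predicts $2f(z)-1$;
\STATE Choose $y_t\in\{-1,1\}$ so that the wrong guesses hold at least half of the total weight;
\STATE Replace each wrong guess by one child for each $i\in C(z)$, where $z$ is its profile;
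\STATE In child $i$, add $\frac\gamma2y_t\tilde x_t$ to $\hat\theta_i$, and multiply the weight by $\rho_i$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Shattering Analysis}

\begin{theorem}\label{thm:general}
Every monotone $f$ satisfies:
\begin{enumerate}
\item \textbf{Upper bound}: $\fat_\gamma(G_f(\cH_R))\leq20\,\kappa(f)R^2/\gamma^2$, for all $R,\gamma>0$.
\item \textbf{Lower bound}: $\fat_\gamma(G_f(\cH_R))\geq10^{-9}\kappa(f)R^2/\gamma^2$, if $R/\gamma\geq\max\{64,3\sqrt k\}$.
\end{enumerate}
Moreover, if $G_f$ is an order statistic or a max-min rule, then $\fat_\gamma(G_f(\cH_R))=\Theta(k\log(2k)R^2/\gamma^2)$ for all $R\geq64\gamma$.
\end{theorem}

\begin{remark}
In the range of the lower bound, (\ref{eq:AK}) is therefore tight for a family of monotone rules exactly when $\kappa(f)=\Omega(k\log k)$. For the address function of Remark \ref{rem:address}, the logarithm disappears.
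\end{remark}

We prove the two directions as separate lemmas.

\begin{lemma}\label{lem:upper}
If $\rho_1,\dots,\rho_k$ are admissible, then $\fat_\gamma(G_f(\cH_R))\leq10D\sum_{i=1}^k\log(1/\rho_i)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Run Algorithm \ref{alg:upper} on a $\gamma$-shattered sequence and its thresholds. The children of a wrong guess carry at most half of its weight, so the final total weight is at most $(3/4)^m$.

Let $h_i=\ip{\theta_i}{\cdot}$, for $i\in[k]$, realize the resulting labeling $y$. We follow a single line of descent from the initial guess. Suppose the current guess, with profile $z$, is wrong at time $t$. Define
\[
z'_i:=\begin{cases}\one[h_i(x_t)\geq r_t+\gamma]&y_t=1,\\ \one[h_i(x_t)>r_t-\gamma]&y_t=-1.\end{cases}
\]
By Lemma \ref{lem:pivot}, $2f(z')-1=y_t$, so $f(z')\neq f(z)$. By Lemma \ref{lem:sets}, some $i\in C(z)$ has $z_i=f(z)$ and $z'_i=f(z')$. For this member,
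\[
y_t(\ip{\theta_i}{\tilde x_t}-r_t)\geq\gamma\qquad\text{and}\qquad y_t(\ip{\hat\theta_i}{\tilde x_t}-r_t)\leq0.
\]
We move to child $i$. Its update decreases $\|\theta_i-\hat\theta_i\|^2$ by
\[
\gamma y_t\ip{\theta_i-\hat\theta_i}{\tilde x_t}-\frac{\gamma^2}4\|\tilde x_t\|^2\geq\frac{\gamma^2}2.
\]
This squared distance is initially at most $2R^2$, so each member is updated at most $4D$ times along the line of descent. Hence some final guess has weight at least $\prod_i\rho_i^{4D}$. Comparing with $(3/4)^m$, and using $4/\log(4/3)<10$, gives the bound.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $S_1,\dots,S_J$ be disjoint, with $S_j$ pivotal at $z^j$. Suppose that for every member $i$, all but at most $\Delta$ of the bits $z^1_i,\dots,z^J_i$ are equal. If $D\geq\max\{4096,16\Delta\}$, then
\[
\fat_\gamma(G_f(\cH_R))\geq10^{-9}D\sum_{j=1}^J|S_j|\log(2|S_j|).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
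Let $d:=\lfloor D/4096\rfloor\geq D/8192$ and $\epsilon_{ij}:=2z^j_i-1$. Choose $\beta_i\in\{-1,1\}$ such that $\epsilon_{ij}\neq\beta_i$ for at most $\Delta$ values of $j$.

For $j\in[J]$ and $a\in[d]$, let $X^{j,a}$ be a copy of $X_{|S_j|}$ in its own orthogonal subspace. Let $\xi_1,\dots,\xi_J$ be orthonormal vectors that are orthogonal to all of these subspaces. \emph{Zone} $j$ consists of the unit vectors $(x+\xi_j)/\sqrt2$ with $x\in\bigcup_aX^{j,a}$. The zones contain at least the claimed number of points in total, and we show that these are shattered.

Fix a labeling. Let $Y^{j,a}$ be the set of $x\in X^{j,a}$ whose point has a label different from $2f(z^j)-1$. Let $(u_{i,a})_{i\in S_j}$ be the vectors that Lemma \ref{lem:block} provides for $Y^{j,a}$. We define $h_i:=\ip{w_i}\cdot+\gamma\beta_i$, where
\[
\frac{w_i}{\sqrt2\gamma}:=\sum_{j'=1}^J(\epsilon_{ij'}-\beta_i)\xi_{j'}+
\begin{cases}\epsilon_{ij}\Big(14\xi_j-16\sum_{a=1}^du_{i,a}\Big)&i\in S_j,\\ 0&i\notin S_1\cup\dots\cup S_J.\end{cases}
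\]
For $i\in S_j$, the coefficient of $\xi_j$ is at most $16$ in absolute value. Hence every $i$ has
\[
\|w_i\|^2\leq2\gamma^2(4\Delta+256+512d)\leq\gamma^2\left(\frac D2+\frac D8+\frac D4\right)\leq R^2,
\]
and $h_i\in\cH_R$. At the point $(x+\xi_j)/\sqrt2$ with $x\in X^{j,a}$, the function $h_i$ takes the value
\[
\gamma\epsilon_{ij}\quad\text{if }i\notin S_j,\qquad\qquad\gamma\epsilon_{ij}\big(15-16\ip{u_{i,a}}x\big)\quad\text{if }i\in S_j.
\]
All of these values have magnitude at least $\gamma$. Their profile of signs, $z'$, agrees with $z^j$ outside $S_j$. It differs from $z^j$ exactly when $\ip{u_{i,a}}x=1$ for some $i\in S_j$, that is, when $x\in Y^{j,a}$. By Lemma \ref{lem:sets}, $2f(z')-1$ is therefore the label of the point. By Lemma \ref{lem:pivot}, this is the sign of $G_f$. Since $G_f$ equals the value of its pivot, its magnitude is at least $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
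For the upper bound, partition $[k]$ greedily: let $S_j$ be a largest pivotal subset of $[k]\setminus(S_1\cup\dots\cup S_{j-1})$. The sizes $|S_j|$ are non-increasing. Write $s_i:=|S_j|$ for $i\in S_j$.

We claim that every pivotal set $C$ has at most $s$ members with $s_i\leq s$, for every $s$. If there are any such members, let $j$ be the first index with $|S_j|\leq s$. These members form a pivotal set that was still available at step $j$, so there are at most $|S_j|\leq s$ of them.

It follows that the $p$-th smallest value of $s_i$ within $C$ is at least $p$. The numbers $\rho_i:=1/(2s_i)^2$ are thus admissible, since $\frac14\sum_{p\geq1}p^{-2}<\frac12$. Lemma \ref{lem:upper} gives
\[
\fat_\gamma(G_f(\cH_R))\leq20D\sum_j|S_j|\log(2|S_j|)\leq20D\kappa(f).
\]

For the lower bound, apply Lemma \ref{lem:lower} to a family attaining $\kappa(f)$. We may take $\Delta=J/2\leq k/2$, so that $16\Delta\leq9k\leq D$.

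Finally, consider the named rules. The upper bound follows from $\kappa(f)\leq k\log(2k)$. For the $p$-th largest value, the ones of a profile of weight $p$ form a pivotal set, and so do the zeros of a profile of weight $p-1$. One of these two sets has size at least $k/2$. We apply Lemma \ref{lem:lower} to it alone, with $\Delta=0$.

For max-min, arrange the members in a table, so that $f=1$ exactly when some row consists of ones. Each row is pivotal at its own indicator, and each column is pivotal at the indicator of its complement. Both families partition the panel and allow $\Delta=1$. In one of them the sets have size at least $\sqrt k$, so Lemma \ref{lem:lower} gives at least $10^{-9}Dk\log(2\sqrt k)$.
\end{proof}

\begin{remark}
\citet{AK24} also allow member $i$ its own radius $R_i$, and then their bound is $\mathcal{O}(\log k\sum_iR_i^2/\gamma^2)$. Our lower bounds show tightness when the radii are comparable. Tightness cannot hold for all radii. The proof of Lemma \ref{lem:upper} gives $10\sum_i(R_i/\gamma)^2\log(1/\rho_i)$, and taking $\rho_1=1/4$ and all other $\rho_i=1/(4k)$ removes the logarithm from a dominant first member.
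\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have shown that (\ref{eq:AK}) is tight, and that for monotone rules its logarithm is governed by the sizes of pivotal sets. For an arbitrary rule, our lower bound requires $R/\gamma\geq3\sqrt k$, because each member spends part of its norm reproducing its vote in the other zones. We do not determine the dimension of general rules below this threshold. Our constants are also far from optimal, and the polynomial construction improves on orthonormal points only for very large $k$. Lastly, Corollary \ref{cor:kmeans} concerns uniform deviations, and does not give a lower bound on the minimax \emph{excess risk} of $k$-means. It would be interesting to know whether a configuration like ours exists in which the lines are also the optimal clusters.

\appendix

\section{Extended Related Work}\label{app:related}

The rules $G_f$ are also known as lattice polynomials, and are among the generalized medians of \citet{Moulin80}. The trace polynomials we use are codewords of a dual BCH code \citep{MS77}. Turning a randomized identity test into an embedding with a margin is an instance of the known connection between margins and communication complexity \citep{LS09}.

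\citet{AK24} also ask about aggregations of \emph{arbitrary} classes of given fat-shattering dimension. That is a separate question, which we do not address. For arbitrary bounded classes, \citet{AMMSW26} and \citet{AHMW26} study the optimal scale and rate of uniform convergence, and the former also consider Lipschitz aggregations. \citet{GGKM21} prove closure bounds for the Littlestone dimension.

For the excess risk of $k$-means, \citet{BLL98} proved a lower bound of order $\sqrt{k/n}$ in high dimension. \citet{AC21} proved an upper bound of order $\log(n/k)\sqrt{k\log k/n}$, which \citet{CLS25} improved to $\sqrt{k\log k/n}$. Corollary \ref{cor:kmeans} shows that the factor $\sqrt{\log k}$ cannot be removed by an argument that bounds the deviation of all sets of centers uniformly.

\section{Proofs from Section \ref{sec:max}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
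The two vectors have $q$ and $2q$ nonzero coordinates respectively, each equal to $1/\sqrt q$. Since $\lambda(t)\in\{0,1\}$ for every $t$,
\[
\ip{u_{g_0,g_1}}{x_{\lambda,c}}=\frac1q\big|\{t\in\F_q:\ c(t)=g_0(t)+g_1(t)\lambda(t)\}\big|.
\]
The polynomial $c-g_0-g_1\lambda$ has degree below $7q/8$. It is zero if the point lies on the line. Otherwise, it has fewer than $7q/8$ roots.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unions}]
Each point lies on one line for every choice of $g_1$, and hence on $q^{q/8}=2^{4L}$ lines. Suppose the lines $(g_0,g_1)$ and $(g'_0,g'_1)$ share two points, with abscissas $\lambda\neq\lambda'$. Then $(g_1-g'_1)(\lambda-\lambda')=0$ in the integral domain $\F_q[t]$, so $g_1=g'_1$ and $g_0=g'_0$. Thus distinct lines share at most one point.

Let $Y$ be a uniformly random set of points. For a point $p$, let $N_p$ count the lines through $p$ whose other $L-1$ points all lie in $Y$. These lines are disjoint away from $p$, so $N_p$ is binomial with mean $\mu:=2^{4L}\cdot2^{-(L-1)}=2^{3L+1}$. Call $Y$ \emph{regular} if $\mu/2\leq N_p\leq3\mu/2$ for all $p$. By a Chernoff bound and a union bound, $Y$ fails to be regular with probability at most
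\[
2Me^{-\mu/12}=2L\,2^{28L}\exp\left(-8^L/6\right)\leq\frac12,
\]
where we used $L\geq5$. Hence at least $2^{M-1}$ sets are regular.

Fix a regular $Y$. It contains $\frac1L\sum_{p\in Y}N_p\leq\frac{3\mu M}{2L}$ lines, and each $p\in Y$ lies on at least $\mu/2$ of them. A uniformly random line contained in $Y$ therefore covers $p$ with probability at least $L/(3M)$. Draw $K=9M/L$ such lines independently. Each $p\in Y$ remains uncovered with probability at most $e^{-3}<1/20$. So some union of $K$ lines differs from $Y$ in at most $M/20$ points.

Let $\mathcal{U}$ be the family of unions of $K$ lines, and let $V:=\sum_{i\leq M/20}\binom Mi$. The binary entropy of $1/20$ is below $0.3$, so $V\leq2^{0.3M}$. Each member of $\mathcal{U}$ is within distance $M/20$ of exactly $V$ sets, and therefore
\[
|\mathcal{U}|\geq\frac{2^{M-1}}V\geq2^{0.7M-1}>V.
\]
By the lemma of \citet{Sauer72}, a family of subsets of an $M$-element set that shatters no set larger than $M/20$ has at most $V$ members. Thus $\mathcal{U}$ shatters more than $M/20=KL/180$ points.
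\end{proof}

\end{document}
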